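# Deterministic Auctions with Negative Externalities on Public Budgets Lose a Factor Θ(√n) in Liquid Welfare

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how far constant liquid welfare guarantees extend in auctions with externalities on budgets. One divisible item is sold to $n$ bidders with private valuations, and each budget is a public continuous function of what the other bidders receive. For budgets proportional to the competitors' total allocation, Zheng, Cheng, Xu and Deng gave a truthful $1/3$-approximation and ruled out ratios above $1/2$.

We show that no constant ratio is possible when the competitors' allocations reduce a budget. Even for identical budgets that fall linearly to a positive floor, no deterministic, truthful and individually rational mechanism guarantees $2/\sqrt n$ of the optimal liquid welfare. This is tight up to a constant factor: a mechanism built from fixed-point prices guarantees $1/(4\sqrt n+3)$ for all non-increasing budgets, including heterogeneous ones. When both signs are allowed and budgets are star-shaped, the best deterministic ratio is $\Theta(1/n)$. Finally, for homogeneous negative externalities, a universally truthful randomized mechanism achieves a constant ratio.

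## 1 Introduction

The money available to a bidder can depend on who else wins. Zheng, Cheng, Xu and Deng [13] introduced *externalities on budgets* to describe this effect. In their model, motivated by herding, bidder $i$ can spend $\alpha_i\sum_{j\ne i}x_j$, where $x_j$ is the share of bidder $j$ and $\alpha_i>0$. They obtain a constant fraction of the optimal liquid welfare with a deterministic truthful auction, and they ask about richer externalities, in particular heterogeneous ones.

The effect can also have the opposite sign. A lender may offer less credit to a firm whose rivals acquire capacity. A sponsor may commit a base amount and add a bonus for exclusivity. In these cases an allocation to one bidder lowers the budgets of the others, and we call the externality *negative*.

Negative externalities conflict with truthfulness. When valuations are very high, small shares already exhaust the bidders' budgets, so the seller should allocate little and keep those budgets large. A truthful seller, however, cannot reduce the share of a bidder who raises her bid. We determine the cost of this conflict up to a constant factor.

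### 1.1 Our Contributions

We keep the utilities, the objective and the incentive requirements of [13], and change only the budget functions, which are always public and continuous. Mechanisms are truthful and individually rational. They are deterministic except in the last item below.

- **A polynomial impossibility.** For identical budgets $\max\{1,\kappa-\alpha\sum_{j\ne i}x_j\}$ with $\kappa\ge1$ and a suitable $\alpha$, every mechanism has ratio below $1/\kappa+\kappa/n$. At $\kappa=\sqrt n$ this is $2/\sqrt n$ (Theorem 3). The bound needs no computational assumption and allows subsidies.
- **A matching mechanism.** The ratio $1/(4\sqrt n+3)$ is achievable for arbitrary negative externalities (Theorem 2). We do not claim polynomial running time. If budgets can fall by a factor of at most $\kappa$, the best ratio is $\Theta(1/\min\{\kappa,\sqrt n\})$ (Corollary 1).
- **Externalities of both signs.** Star-shaped budgets include those of [13] and all negative externalities. For this class and $n\ge4$, the best ratio lies between $1/(2n)$ and $1/\lfloor n/2\rfloor$ (Theorem 4).
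- **A separation from randomized mechanisms.** For homogeneous negative externalities, a universally truthful mechanism achieves $1/80$ in expectation (Theorem 5).

| Externalities | Achievable deterministically | Cannot be exceeded deterministically |
|---|---|---|
| Positive, homogeneous, linear [13] | $1/3$ | $1/2$ |
| Negative, homogeneous or not | $1/(4\sqrt n+3)$ | $2/\sqrt n$ |
| Both signs, star-shaped | $1/(2n)$ | $1/\lfloor n/2\rfloor$ |

We do not address the constant gap in the first row.

### 1.2 Related Work

*Liquid Welfare with Fixed Budgets.* Dobzinski and Paes Leme [1] introduced liquid welfare as an objective. For a divisible item and public budgets, they gave truthful $1/2$-approximations and ruled out ratios above $3/4$. They also observed that a Vickrey auction on values capped by budgets is truthful, an idea we use to handle a single large bidder. Lu and Xiao [9] raised the guarantee to $(\sqrt5-1)/2$ and used random sampling for private budgets. See [8] for recent work on liquid welfare.

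*Auctions with Externalities.* Negative externalities on utilities were studied by Jehiel, Moldovanu and Stacchetti [5]. Goel, Mirrokni and Paes Leme [4] let a payment limit depend on the bidder's own allocation. The closest work is [13], whose bound of $1/2$ applies monotonicity to one bidder at two profiles. Our impossibility proofs apply it along sequences of profiles involving many bidders. We know of no earlier bound that tends to zero with $n$ for this setting.

*Personalized Prices.* Our fixed-point argument is in the spirit of Lindahl equilibrium [3]. It was suggested by results on stable lotteries and small undominated committees [6,12]. The mechanism ranks bidders using personal price sequences, as in clock auctions [10]. The randomized mechanism follows the sampling and profit-extraction method of Fiat, Goldberg, Hartline and Karlin [2].

### 1.3 Paper Organization

Section 2 gives the model and Section 3 constructs the prices. Section 4 treats negative externalities, and Section 5 treats both signs. Section 6 concludes. The randomized mechanism is in Appendix A.

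## 2 Preliminaries

There are $n\ge2$ bidders. An allocation is a point of $\Delta=\{x\in\mathbb R_{\ge0}^n:\sum_i x_i\le1\}$. Bidder $i$ has a private valuation $v_i\ge0$ per unit. She also has a public continuous budget function $B_i:\Delta\to\mathbb R_{\ge0}$, which depends only on $x_{-i}$. If she pays $p_i$, her utility is $v_ix_i-p_i$ when $p_i\le B_i(x)$, and $-\infty$ otherwise.

A mechanism maps bids to an allocation and payments, and may depend arbitrarily on the budget functions. It is *truthful* if bidding $v_i$ is a dominant strategy. It is *individually rational* (IR) if that bid always gives non-negative utility.

**Definition 1 (Types of Externalities).** The externalities are

- *negative* if $x\le y$ implies $B_i(x)\ge B_i(y)$ for all $i$;
- *homogeneous* if each $B_i$ depends only on $\sum_{j\ne i}x_j$;
- *star-shaped* if $B_i(\theta x)\ge\theta B_i(x)$ for all $i$, $x$ and $\theta\in[0,1]$.

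Negative externalities are star-shaped, and so are all non-negative concave budgets.

**Definition 2 (Liquid Welfare).** Let
$$w_i(v,x)=\min\{v_ix_i,B_i(x)\},\qquad \mathrm{LW}(v,x)=\sum_i w_i(v,x),\qquad \mathrm{OPT}(v)=\max_{x\in\Delta}\mathrm{LW}(v,x).$$
A mechanism has *ratio* $\rho$ if $\mathrm{LW}(v,x(v))\ge\rho\,\mathrm{OPT}(v)$ for all $v$.

Put $\beta_i=\max_xB_i(x)$, $s_i=\min\{v_i,\beta_i\}$ and $s=\max_i s_i$. Under negative externalities, $\beta_i=B_i(0)$. The *leader* is the bidder with the largest $s_i$. All ties between bidders go to the lower index.

For a set $S$ of bidders, $v_S$ is $v$ with the coordinates outside $S$ set to zero. The function $\mathrm{OPT}$ is continuous and non-decreasing, and the definition gives
$$\mathrm{OPT}(v_{S\cup T})\le \mathrm{OPT}(v_S)+\mathrm{OPT}(v_T),\qquad \mathrm{OPT}(v_S)\le\sum_{i\in S}s_i.\tag{1}$$

**Lemma 1 (Myerson [11]).** *In a truthful IR mechanism, $x_i(v_i,v_{-i})$ is non-decreasing in $v_i$. Conversely, an allocation rule with this property is truthful and IR under the payments*
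$$p_i(v)=v_ix_i(v)-\int_0^{v_i}x_i(z,v_{-i})\,dz,\tag{2}$$
*provided that $p_i(v)\le B_i(x(v))$ for all $i$ and $v$.*

The usual statement applies because affordability does not depend on the true valuation. IR makes the outcome at every bid profile affordable, so utilities are quasi-linear under every deviation. The first assertion does not require payments to be non-negative.

## 3 Balanced Prices for Liquid Welfare

This section constructs a personal price for each bidder. Bidders below their prices can generate little welfare together, while any set of bidders who reach their prices can generate welfare proportional to its size.

**Theorem 1.** *For any continuous budgets and any $a>0$, there is a vector $c^a\in[a,\infty]^n$, independent of the valuations, such that:*

- *(P1) $\mathrm{OPT}(v)\le an$ for every valuation profile $v\le c^a$.*
- *(P2) $\mathrm{OPT}(c^a_S)\ge a|S|$ for every set $S$ on which $c^a$ is finite.*

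*Proof.* Fix $L>0$. For $c\in[0,L]^n$, let $U(c)$ be the convex hull of the vectors $(w_i(c,x))_{i\in[n]}$, where $x$ ranges over the optimal allocations for the profile $c$. It is a nonempty convex subset of $K=\prod_i[0,\beta_i]$.

The set of pairs $(c,x)$ with $x$ optimal for $c$ is compact, because $\mathrm{LW}$ and $\mathrm{OPT}$ are continuous. By Carathéodory's theorem, each point of $U(c)$ is a convex combination of $n+1$ generating vectors. Hence $U$ has a closed graph.

Let $\pi$ clip each coordinate to $[0,L]$, and consider the correspondence
$$(c,u)\longmapsto\{\pi(c+a\mathbf 1-u)\}\times U(c)$$
on the compact convex set $[0,L]^n\times K$. It has nonempty convex values and a closed graph. By Kakutani's theorem [7], it has a fixed point $(c,u)$.

If $c_i=0$, then $u_i=0$, so $c_i=\min\{a,L\}>0$, a contradiction. Thus $c_i>0$, and the fixed-point equation gives
$$u_i\le a\quad\text{for all }i,\qquad u_i=a\quad\text{whenever }c_i<L.$$
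The vector $u$ averages optimal allocations, so $\mathrm{OPT}(c)=\sum_i u_i\le an$. If $c_i<L$ throughout $S$, the same average of $\mathrm{LW}(c_S,\cdot)$ equals $\sum_{i\in S}u_i=a|S|$. Therefore $\mathrm{OPT}(c_S)\ge a|S|$.

Write $c(L)$ for this vector. Let $L\to\infty$ along a sequence on which $c(L)$ converges in $[0,\infty]^n$, and call the limit $c^a$. For a finite $v\le c^a$, the coordinatewise minimum of $v$ and $c(L)$ tends to $v$, so (P1) follows by continuity. If $c^a$ is finite on $S$, then eventually $c_i(L)<L$ throughout $S$, and (P2) follows in the same way. Finally, (P2) for singletons and (1) give $c_i^a\ge a$. ∎

## 4 The Ratio Θ(1/√n) for Negative Externalities

We first give the mechanism and then show that its ratio is optimal up to a constant factor.

**Theorem 2.** *For public continuous negative externalities, there is a deterministic, truthful and IR mechanism with ratio $1/(4\sqrt n+3)$.*

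### 4.1 Mechanism Design

Let $\mathcal A=\{2^t:t\in\mathbb Z\}$, and fix a vector $c^a$ from Theorem 1 for each $a\in\mathcal A$. The *score* of bidder $i$ at bid $z$ is
$$\sigma_i(z)=\inf\{a\in\mathcal A: z\le c_i^a\}.$$
It is non-decreasing in $z$. Since $c_i^a\ge a$, it is finite and lies in $\mathcal A\cup\{0\}$. We do not need $c_i^a$ to be monotone in $a$.

For each $a$ and each set $W$ on which $c^a$ is finite, fix an optimal allocation $y(a,W)$ for the profile $c^a_W$. Let $k=\lceil2\sqrt n\rceil$. Call bidder $i$ *dominant* if she is the leader and
$$2k\,s_i\ge\mathrm{OPT}(v_{[n]\setminus\{i\}}).$$

**Mechanism 1 (Balanced Price Auction).**

1. If a bidder is dominant, give her the whole item and go to Step 4.
2. Otherwise, let the *winners* $W$ be the $k$ bidders with the highest scores, and let $\lambda$ be the $(k+1)$-st highest score. Put $c=c^{\lambda/2}$ and $y=y(\lambda/2,W)$.
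3. For $i\in W$, let $I_i$ be the set of her bids, with the other bids fixed, at which nobody is dominant and she is among the top $k$ by score. Put $\tau_i=\inf I_i$. Give her
$$x_i=\frac{\min\{c_iy_i,B_i(y)\}}{\tau_i},$$
and give nothing to bidders outside $W$.
4. Charge the payments (2).

**Lemma 2.** *Suppose that nobody is dominant. Then $k<n$ and $\lambda>\mathrm{OPT}(v)/(4n)>0$. For each $i\in W$, the objects $W,\lambda,c,y$ are the same at all bids in $I_i$, and $0<c_i\le\tau_i\le v_i$. In particular, the mechanism is well defined and $x\le y$.*

*Proof.* The leader is not dominant, so $2ks<\mathrm{OPT}(v)\le ns$. This gives $\mathrm{OPT}(v)>0$ and $k<n$.

Let $\mu\in\mathcal A$ with $\mu\ge\lambda$. Each $j\notin W$ has score at most $\mu$, so $v_j\le c_j^a$ for some $a\in\mathcal A$ with $a\le\mu$. Group these bidders by such an $a$. By (1) and (P1),
$$\mathrm{OPT}(v_{[n]\setminus W})\le\sum_{a\in\mathcal A,\ a\le\mu}an=2n\mu.$$
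Take $\mu=\lambda$ if $\lambda>0$, and let $\mu\to0$ otherwise. In both cases,
$$\mathrm{OPT}(v)\le ks+2n\lambda<\tfrac12\mathrm{OPT}(v)+2n\lambda,$$
which proves the bound on $\lambda$.

At every bid $z\in I_i$, the winners are $i$ and the top $k-1$ other bidders, and $\lambda$ is the $k$-th highest score among the others. So $W$ and $\lambda$ do not depend on $z$. Moreover, $\sigma_i(z)\ge\lambda>\lambda/2$, which implies $z>c_i$. Thus $c$ is finite on $W$, and $y$ is defined and independent of $z$. Taking the infimum over $z$ gives $c_i\le\tau_i\le v_i$. Finally, $x_i\le c_iy_i/\tau_i\le y_i$. ∎

*The Role of the Sign.* Theorem 1 holds for externalities of any sign. The mechanism, however, reduces $y$ to $x$, and negativity ensures that this lowers nobody's budget. Section 5 shows that the guarantee can fail when both signs occur.

### 4.2 Theoretical Guarantees of the Mechanism

**Lemma 3 (Monotonicity).** *In Mechanism 1, $x_i$ is non-decreasing in $v_i$.*

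*Proof.* Fix $v_{-i}$, and define $I_i$ as in Step 3. Let $D_i$ be the set of bids at which $i$ is dominant. It is upward closed, because $s_i$ is non-decreasing in her bid and the quantities it is compared with do not depend on that bid.

Let $z\in I_i$ and $z'>z$. Suppose that some $j\ne i$ is dominant at $z'$. Lowering $i$'s bid to $z$ keeps $j$ the leader and does not increase $\mathrm{OPT}(v_{[n]\setminus\{j\}})$. So $j$ is dominant at $z$, a contradiction. Since scores are non-decreasing, it follows that $z'\in I_i\cup D_i$.

Hence both $D_i$ and $I_i\cup D_i$ are upward closed. Bidder $i$ receives $0$ outside $I_i\cup D_i$, a constant share in $[0,1]$ on $I_i$ by Lemma 2, and $1$ on $D_i$. ∎

**Lemma 4 (Budget Feasibility).** *In Mechanism 1, $p_i\le B_i(x)$ for all $i$.*

*Proof.* A bidder who receives nothing pays nothing. For $v_i\in I_i$, formula (2) gives
$$p_i=\tau_ix_i\le B_i(y)\le B_i(x),$$
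where the last step uses $x\le y$.

For $v_i\in D_i$, formula (2) gives $p_i\le\inf D_i$. Her dominance depends on her bid only through $\min\{v_i,\beta_i\}$, so $\inf D_i\le\beta_i$. Nobody else receives anything, so her budget is $\beta_i$. ∎

**Lemma 5 (Approximation).** *Mechanism 1 has ratio $1/(4\sqrt n+3)$.*

*Proof.* **Case 1:** a bidder is dominant. The mechanism obtains $s$. By (1),
$$\mathrm{OPT}(v)\le(2k+1)s\le(4\sqrt n+3)s.$$

**Case 2:** nobody is dominant. For $i\in W$, both $v_ix_i$ and $B_i(x)$ are at least $\min\{c_iy_i,B_i(y)\}$. By (P2) and Lemma 2,
$$\mathrm{LW}(v,x)\ge\mathrm{OPT}(c_W)\ge\frac{k\lambda}{2}>\frac{k}{8n}\mathrm{OPT}(v)\ge\frac{\mathrm{OPT}(v)}{4\sqrt n}.\qquad∎$$

Lemmas 1–5 prove Theorem 2.

### 4.3 Upper Bound on the Approximation Ratio

The hard instance gives every bidder a base budget of $1$ and a bonus that decreases linearly as her competitors receive more.

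**Theorem 3.** *Let $n\ge2$, $\kappa\ge1$ and $\alpha=4\kappa n^3$, and let every bidder have the budget*
$$B_i(x)=\max\Big\{1,\ \kappa-\alpha\sum_{j\ne i}x_j\Big\}.$$
*Every deterministic, truthful and IR mechanism has ratio less than $1/\kappa+\kappa/n$. For $\kappa=\sqrt n$, the ratio is less than $2/\sqrt n$.*

*Proof.* Put
$$\eta=\frac1{4n},\qquad h=\frac\kappa\alpha=\frac\eta{n^2},\qquad V=\frac{\alpha n}\eta>n.$$
Call a share *large* if it is at least $h$. If one bidder has a large share, every other bidder has budget exactly $1$.

For $E\subseteq[n]$, let $v^E$ be the profile with valuation $V$ on $E$ and valuation $n$ elsewhere. Giving everyone $1/n$ yields welfare at least $n$. Alternatively, give $\kappa/V$ to each member of $E$ and nothing to the others. This uses at most $\eta h$ of the item. Each member of $E$ then has value $\kappa$ and budget at least $(1-\eta)\kappa$. Therefore
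$$\mathrm{OPT}(v^E)\ge\max\{n,\ (1-\eta)\kappa|E|\}.\tag{3}$$

Fix a mechanism and start with $E=\emptyset$. While some bidder outside $E$ has a large share at $v^E$, add one such bidder to $E$. The process stops after at most $n$ steps. Consider its final profile.

No bidder outside $E$ has a large share, so these bidders contribute at most $n\cdot nh=\eta$ in total. If $E\ne\emptyset$, the bidder added last had a large share just before her valuation rose. By Lemma 1 she still has one. She contributes at most $\kappa$, and every other member of $E$ contributes at most $1$. Whether or not $E$ is empty, the mechanism therefore obtains at most $(\kappa-1+\eta)+|E|$.

By (3), its ratio is at most
$$\frac{\kappa-1+\eta}{n}+\frac1{(1-\eta)\kappa}\le\frac\kappa n+\frac1\kappa-\frac1n+3\eta<\frac\kappa n+\frac1\kappa.$$
The first inequality uses $1/(1-\eta)\le1+2\eta$ and $\kappa\ge1$. ∎

The theorem also determines how the ratio depends on the strength of the externality.

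**Corollary 1.** *Let $\rho^*(n,\kappa)$ be the supremum of the ratios achievable by deterministic, truthful and IR mechanisms for negative externalities satisfying $B_i(x)\ge\beta_i/\kappa$ for all $i$ and $x$. Then*
$$\max\Big\{\frac1{\kappa+1},\frac1{4\sqrt n+3}\Big\}\le\rho^*(n,\kappa)\le\frac2{\min\{\kappa,\sqrt n\}}.$$
*If $\kappa\to\infty$ and $\kappa=o(\sqrt n)$, then $\rho^*(n,\kappa)=(1+o(1))/\kappa$.*

*Proof.* Sort $v_1\ge\dots\ge v_n$ and put $v_{n+1}=0$. For fixed public budgets $b_i$, the Uniform Price Auction is truthful, IR and budget feasible. For some $r\in\{0,\dots,n\}$, its liquid welfare is at least $\max\{\sum_{i\le r}b_i,\ v_{r+1}\}$ [1, Lemmas 4.2–4.3 and the proof of Theorem 4.4].

Run it with $b_i=\beta_i/\kappa$. The actual budgets are at least $b_i$, so payments remain affordable and welfare can only be higher. Since $\mathrm{OPT}(v)\le\kappa\sum_{i\le r}b_i+v_{r+1}$, the ratio is at least $1/(\kappa+1)$. The other guarantee is Theorem 2.

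The upper bound is Theorem 3 with parameter $\min\{\kappa,\sqrt n\}$. The last claim follows from $1/(\kappa+1)\le\rho^*\le1/\kappa+\kappa/n$. ∎

In that last range, it is asymptotically optimal to ignore the externality and use only the budgets $\beta_i/\kappa$. A randomized seller can do much better on the instances of Theorem 3.

**Theorem 5.** *For public continuous externalities that are homogeneous and negative, there is a distribution over deterministic, truthful and IR mechanisms whose expected liquid welfare is at least $\mathrm{OPT}(v)/80$ for every $v$.*

The proof is deferred to Appendix A, after the remaining deterministic result.

## 5 The Ratio Θ(1/n) for Externalities of Both Signs

Once positive externalities are allowed, some restriction on their shape is needed. Let $0<\delta<1$, $v_2=0$ and $B_1(x)=\delta^2+\max\{0,x_2-1+\delta\}$. At $v_1=\delta^2$, a ratio $\rho\ge\delta$ forces $x_1\ge\delta$. At $v_1=1$, monotonicity then limits welfare to $\delta^2$, while the optimum is at least $\delta/2$. So $\rho\le2\delta$ already with two bidders. Star-shaped budgets exclude this example.

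**Theorem 4.** *For public continuous star-shaped externalities, there is a deterministic, truthful and IR mechanism with ratio $1/(2n)$. For $n\ge4$, no such mechanism guarantees more than $1/\lfloor n/2\rfloor$ on this class.*

### 5.1 Mechanism Design

For each $i$, fix $y^i\in\Delta$ with $y^i_i=0$ and $B_i(y^i)=\beta_i$. Give the leader $\ell$ half of the item, give every other bidder $j$ the share $y^\ell_j/2$, and charge (2).

While bidder $i$ is not the leader, her share is at most $1/2$ and does not depend on her bid. Once she is the leader, she remains so at higher bids and receives $1/2$. The rule is therefore monotone, and only the leader pays.

The leader's threshold is at most $\beta_\ell$, so she pays at most $\beta_\ell/2\le B_\ell(y^\ell/2)=B_\ell(x)$. She contributes at least $s/2\ge\mathrm{OPT}(v)/(2n)$. With Lemma 1, this proves the first assertion.

### 5.2 Upper Bound on the Approximation Ratio

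Let $m=\lfloor n/2\rfloor\ge2$, and take disjoint groups $P$ and $Q$ of $m$ bidders. Any remaining bidder has zero budget and valuation. Fix $0<\eta<1/2$ and put $h=\eta/(2m^2)$. For $i\in P$, let
$$B_i(x)=\max\Big\{0,\ m\min_{j\in Q}x_j-\frac1h\sum_{j\in P\setminus\{i\}}x_j\Big\}.$$
Define the budgets in $Q$ symmetrically. Externalities are positive between the groups and negative within them. Every budget is at most $1$ and satisfies $B_i(\theta x)=\theta B_i(x)$.

Put $V=m/(\eta h)$, and suppose that all members of one group have valuation $V$. Give each of them $1/V$, and give each member of the other group $(1-\eta)/m$. This allocation is feasible and shows that
$$\mathrm{OPT}(v)\ge m(1-2\eta).\tag{4}$$

Call a share *large* if it is at least $h$, and *small* otherwise.

**Lemma 6.** *If $\mathrm{LW}(v,x)>1+\eta$, then one group has only large shares and zero budgets, and the other group has only small shares.*

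*Proof.* If a group contains a small share, the budgets in the other group total at most $m^2h=\eta/2$. So some group, say $Q$, has only large shares. As $m\ge2$, all budgets in $Q$ are then zero. If a member of $P$ also had a large share, only she could have a positive budget, and welfare would be at most $1$. ∎

Suppose that a mechanism has ratio $\rho$ with $\rho m(1-2\eta)>1+\eta$. Start with valuation $V$ throughout $P\cup Q$. By (4), Lemma 6 applies, and we may name the groups so that $P$ has the small shares.

Now lower the valuations in $P$ to zero, one at a time. The valuations in $Q$ stay at $V$, so (4) and Lemma 6 apply after every step. By monotonicity, the bidder whose valuation was just lowered still has a small share. Hence $P$ remains the group with small shares.

At the end, $P$ has zero valuations and $Q$ has zero budgets. Welfare is zero, a contradiction. Thus $\rho\le(1+\eta)/(m(1-2\eta))$. Letting $\eta\to0$ completes the proof of Theorem 4. ∎

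## 6 Conclusion

The sign of an externality on budgets changes what deterministic truthful auctions can achieve. The constant ratio of [13] becomes $\Theta(1/\sqrt n)$ for negative externalities, where heterogeneity costs only a further constant factor. It becomes $\Theta(1/n)$ for star-shaped externalities of both signs.

Our hard instances use a positive floor or a minimum over several allocations. We leave open the case in which each budget is the positive part of a single affine function. We also leave open the leading constants, and the best universally truthful ratio for heterogeneous negative externalities.

## Appendix A. Omitted Proofs in Section 4

### A.1 Proof of Theorem 5

Given an optimal allocation $y$ for $v$, replace each $y_i$ by $w_i(v,y)/v_i$, or by $0$ if $v_i=0$. Under negative externalities, the result is still optimal and satisfies $v_iy_i\le B_i(y)$. We call it *trimmed*.

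For $q>0$, let
$$R_v(q)=\mathrm{OPT}\big(q\mathbf 1_{\{i:\,v_i\ge q\}}\big).$$
We have $R_v(q)\le q$. The function $R_v$ is upper semicontinuous, since $\{i:v_i\ge q'\}\subseteq\{i:v_i\ge q\}$ for all $q'$ near $q$. So if $R_v$ reaches a positive target, there is a least price at which it does.

**Lemma 7.** *For homogeneous negative externalities and $\mathrm{OPT}(v)>0$, some $q>0$ satisfies $R_v(q)\ge\mathrm{OPT}(v)/2-s$.*

*Proof.* Take a trimmed optimum $y$. Put $f_i=v_iy_i\le s$, $Y=\sum_i y_i$ and $q=\mathrm{OPT}(v)/(2Y)$. Bidders with $v_i<q$ contribute at most $qY=\mathrm{OPT}(v)/2$, so the others contribute at least $qY$.

Among those others, choose a maximal set $J$ with $\sum_{i\in J}f_i\le qY$. Then $\sum_{i\in J}f_i\ge qY-s$. Give $x_i=f_i/q\ge y_i$ to each $i\in J$, and nothing to anyone else. The total is at most $Y$, so for $i\in J$,
$$\sum_{j\ne i}x_j\le Y-y_i=\sum_{j\ne i}y_j.$$
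Hence $B_i(x)\ge B_i(y)\ge f_i$, and $R_v(q)\ge\sum_{i\in J}f_i$. ∎

**The mechanism.** Run each of the following with probability $1/2$.

- Give the whole item to the leader and charge (2).
- Put each bidder in a sample $T$ independently with probability $1/2$, and let $N=[n]\setminus T$. Set $a=\mathrm{OPT}(v_T)/8$. If $a>0$ and $R_{v_N}$ reaches $a$, let $q$ be the least price at which it does, and let $W=\{i\in N:v_i\ge q\}$. Allocate a trimmed optimum $y$ for $q\mathbf 1_W$, chosen as a function of $(q,W)$ only, and charge each bidder $qy_i$. Otherwise allocate and charge nothing.

**Incentives.** The first auction is monotone, and the leader $\ell$ pays at most $\beta_\ell$. It is truthful and IR by Lemma 1.

In the second auction, fix $T$. Its members receive and pay nothing. For $i\in N$, fix the other bids and assume $a>0$. Let $q^*$ be the least price that reaches the target when $i$ is counted at every price. If there is no such price, she never receives anything.

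Every bid of at least $q^*$ produces the price $q^*$ and the same allocation. Any lower bid gives her nothing, since the selected price, if there is one, is at least $q^*$. She therefore faces a fixed offer at unit price $q^*$, and trimming makes it affordable.

**Welfare.** Write $O=\mathrm{OPT}(v)$ and assume $O>0$. If $s>O/24$, the first auction contributes at least $O/48$ in expectation.

Otherwise, let $f_i\le s$ be the contributions in an optimum. The sum $\sum_{i\in T}f_i$ has mean $O/2$ and variance at most $sO/4\le O^2/96$. By Chebyshev's inequality, it lies in $[O/3,2O/3]$ with probability at least $5/8$.

On this event, $\mathrm{OPT}(v_T)$ and $\mathrm{OPT}(v_N)$ are both at least $O/3$, so $O/24\le a\le O/8$. By Lemma 7, $R_{v_N}$ reaches $O/6-O/24=O/8$. The sale therefore takes place and yields welfare at least $a$. The expected welfare is at least
$$\frac12\cdot\frac58\cdot\frac O{24}>\frac O{80}.\qquad∎$$
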